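# The Optimal Oracle Constant for Super-Learning the Blip Functions of an Optimal Dynamic Treatment in a Sequentially Randomized Trial

Claude

*Autonomous unpublished manuscript*

## Abstract

Consider a sequentially randomized trial with $K\ge2$ binary treatments, known randomization probabilities bounded away from zero, a bounded outcome, and no censoring. We are given $M$ bounded candidates for the sequence of blip functions of the optimal dynamic treatment, and performance is measured by a weighted sum of squared errors over the stages. We determine the optimal leading constant of an oracle inequality relative to the best candidate, for every $K$ and all positive stage weights. It always exceeds one. With equal weights it is $5/4$ for two stages and $(K-\log_2K)/2+O(1)$ in general.

The lower bound applies to every estimator and uses libraries of size $2^{K-1}$. It also holds along a subsequence of sample sizes at a single distribution with one covariate and infinitely differentiable blip functions, with libraries that change with the sample size $n$. A new convex combination of the candidates attains the constant up to a factor $1+\delta$, with a remainder of order $\log M/(\delta n)$. In contrast, with equal weights, backward sequential super-learning has constant at least $(4^K-1)/3$ when it selects a candidate at each stage, and at least $2(4/3)^{K-1}-1$ when it selects a convex combination.

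## 1 Introduction

In a sequentially randomized trial, each of $n$ subjects is randomized $K$ times between two treatments, and an outcome is recorded at the end. The optimal dynamic treatment is determined by $K$ blip functions (Murphy, 2003; Robins, 2004). The $k$-th of these is the conditional effect of the $k$-th treatment when all later treatments are assigned optimally. An analyst typically has several competing estimates of these functions and would like to do as well as the best one.

For this purpose van der Laan (2013) proposed sequential super-learning; see also Luedtke and van der Laan (2016). The procedure starts at the last stage and moves backwards, each time choosing a combination of candidates by cross-validation. Every step is a regression. It therefore satisfies an oracle inequality with leading constant $1+\delta$ and remainder of order $\log M/n$ (van der Laan and Dudoit, 2003; van der Vaart et al., 2006).

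However, the regression at stage $k$ targets the blip function under the *fitted* later rules, which act as a nuisance parameter (van der Laan, 2013, Section 9.2). This leaves open what can be guaranteed for the optimal blip functions themselves, by this or any other method.

We answer this question for trials with known randomization, a bounded outcome and no censoring. We use the squared error dissimilarity of that article, with a weight $h_k$ for stage $k$. The optimal leading constant $C$ is given by a scalar recursion. For equal weights we obtain the following values.

| Number of stages | 2 | 3 | 4 | 5 | $K$ |
|---|---|---|---|---|---|
| Optimal constant $C$ | $5/4$ | $3/2$ | $(9+\sqrt3)/6$ | $17/8$ | $\frac12(K-\log_2K)+O(1)$ |
| Sequential convex super-learner, at least | $5/3$ | $23/9$ | $101/27$ | $431/81$ | $2(4/3)^{K-1}-1$ |
| Sequential discrete super-learner, at least | $5$ | $21$ | $85$ | $341$ | $(4^K-1)/3$ |

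Thus no method is guaranteed to be asymptotically equivalent to the oracle. The sequential constants can be improved from exponential to linear in $K$, and no further. The optimal estimator is still a convex combination of the candidates, and only the choice of its weights is new.

Several lines of work are related. For a single treatment, Lan and Syrgkanis (2024) obtain constant one by aggregation with a doubly robust loss. Kojima (2026) combines completed Q-learning fits by exponential weights and derives an oracle inequality for fixed finite libraries of smooth fits, together with a Gaussian risk identity. Our libraries are arbitrary.

In reinforcement learning, Xie and Jiang (2021) select among arbitrary candidates for the optimal action-value function. Their regret bound is a multiple of the supremum norm approximation error plus a term of order $n^{-1/4}$. Lee et al. (2022) obtain root-$n$ regret bounds for nested classes, in terms of Bellman completeness errors. Amortila et al. (2023) find optimal approximation factors, up to constants in $L^2$, for linear evaluation of a fixed policy. L. van der Laan et al. (2026) study model selection for a fixed policy. In our setting whole trajectories are observed, so the blip functions of a fixed policy have constant one, and the obstruction comes entirely from maximizing over later treatments. In spirit our result resembles the exact approximation factors for density estimation of Bousquet et al. (2019). We know of no earlier determination of the constant for optimal blip functions, even for $K=2$.

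The proofs borrow some general tools. The lower bound uses the chi-square method for mixtures (Ingster and Suslina, 2003). It also uses the fact, familiar from Lepski et al. (1999), that the mean absolute value of an oscillating function is hard to estimate. The upper bound chooses a forecast that neutralizes a weighted family of tests, as in defensive forecasting (Vovk et al., 2005). It uses the multiplicative update of Cesa-Bianchi et al. (2007), and turns a second order bound into a fast rate as in Wintenberger (2017). The new ingredients are the extremal problem that defines $C$, the trials that realize it, and tests built from its dual.

### 1.1 Organization of article

Section 2 formulates the estimation problem. Section 3 defines and evaluates $C$. Section 4 proves the lower bound, and Section 5 presents the estimator that attains it. Section 6 treats sequential super-learning, and Section 7 concludes.

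## 2 Formulation of the estimation problem

The data are $n$ independent copies of $O=(L_1,A_1,\dots,L_K,A_K,Y)\sim P_0$, with $K\ge2$, $A_k\in\{0,1\}$ and $Y\in[0,1]$. A bar over a process denotes its history. Let $g_k=g_k(A_k\mid\bar L_k,\bar A_{k-1})$ be the known randomization probabilities, and put $g_{1:k}=g_1\cdots g_k$ and $g_{1:0}=1$. We assume that $g_{1:K}\ge1/\Gamma$ for all treatment sequences.

Let $V_k$ be a given function of $(\bar L_k,\bar A_{k-1})$. The rule at stage $k$ may use $H_k=(\bar A_{k-1},V_1,\dots,V_k)$. This is the nested case of the $V$-optimal rules of van der Laan (2013). Put $H_{K+1}=(H_K,A_K,Y)$ and define

$$\mu_k\phi=E\{\phi(H_k)/g_{1:k-1}\},\qquad T_k^a\phi=E^{\rm fair}\{\phi(H_{k+1})\mid H_k,A_k=a\}.$$

Here $E^{\rm fair}$ refers to the distribution obtained by replacing every $g_k$ by $1/2$. The measure $\mu_k$ is the sum, over static treatment histories, of the G-computation distributions of $H_k$. We have

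$$\mu_{k+1}\phi=\mu_k(T_k^0\phi+T_k^1\phi).\tag{1}$$

A rule $\pi$ assigns $A_k=1$ with probability $\pi_k(H_k)$. Write $x_+=\max(x,0)$. Starting from $U_{K+1}=U^\pi_{K+1}=Y$, define

$$\begin{aligned}
b_k^\pi&=(T_k^1-T_k^0)U_{k+1}^\pi,& U_k^\pi&=T_k^0U_{k+1}^\pi+\pi_kb_k^\pi,\\
b_k&=(T_k^1-T_k^0)U_{k+1},& U_k&=T_k^0U_{k+1}+(b_k)_+ .
\end{aligned}\tag{2}$$

Since $U_k=\max_aT^a_kU_{k+1}$, induction gives $U_k\ge U_k^\pi$. The target is $b=(b_1,\dots,b_K)$, and the optimal rule treats when $b_k>0$.

For stage weights $h_k\in(0,1]$, let

$$\|f\|^2=\sum_{k=1}^Kh_k\,\mu_kf_k^2 .$$

Then $\|f-b\|^2$ is the sum over stages of the dissimilarities in Theorems 6 and 14 of van der Laan (2013), with the later rules set to the optimal ones. Equal weights $h\equiv1$ count each treatment history once. In a trial with fair coins, $h_k=2^{1-k}$ gives the sum of the ordinary $L^2(P_0)$ squared errors.

A *library* consists of fixed sequences $f^j=(f_1^j,\dots,f_K^j)$, $j=1,\dots,M$, where $f_k^j$ is a function of $H_k$ with values in $[-1,1]$. They may have been fitted on an independent training sample, on which we then condition. The oracle error is

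$$\mathcal E=\min_j\|f^j-b\|^2 .$$

An *estimator* $\hat b$ is any measurable, possibly randomized, function of the sample and the library. We seek the infimum of the leading constants in inequalities of the form $E\|\hat b-b\|^2\le \text{constant}\cdot\mathcal E+o(1)$. For each $M$ and $\Gamma$, the remainder must vanish uniformly over distributions and libraries.

## 3 The optimal constant

### 3.1 Two time-point treatment

An informal example shows why the constant exceeds one. Take $K=2$ and $h\equiv1$. After one of the two first-line treatments, the second treatment has effect $\pm2\epsilon$, with a sign that oscillates rapidly in a baseline covariate. After the other first-line treatment it has no effect. Averaged over the second treatment, the mean outcome is constant.

Exploiting the second-stage effect gains $\epsilon$. Hence $b_1=\epsilon$ or $b_1=-\epsilon$, according to which arm contains the effect. The library $\{(\epsilon,0),(-\epsilon,0)\}$ has oracle error $4\epsilon^2$. If the oscillation is fast enough, the data reveal neither the signs nor the arm, so an estimator can do no better than $\hat b=0$. Its error is $5\epsilon^2$.

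With more stages, the hidden gain can be divided between the two arms at every stage. The constant is obtained by optimizing these divisions.

### 3.2 Multiple time-point treatment

Let $m_{k,a}\in[0,1]$ for $k<K$ and $a\in\{0,1\}$, and set $m_{K,0}=m_{K,1}=0$. Put

$$X_k=2-m_{k,0}-m_{k,1},\qquad \Delta_k=m_{k,1}-m_{k,0},\qquad S_k=\prod_{i<k}(m_{i,0}^2+m_{i,1}^2),$$

and define

$$C=\max_m\ \frac{\sum_kh_kS_kX_k^2}{\sum_kh_kS_k(X_k^2-\Delta_k^2)},\qquad \lambda=C-1.\tag{3}$$

We have $|\Delta_k|\le X_k$. At the first $k$ with $m_{k,0}=m_{k,1}=0$, the term of the denominator is $4h_kS_k>0$. The ratio is therefore continuous, and the maximum is attained. The choice $(m_{k,0},m_{k,1})=(1,0)$ for all $k<K$ shows that

$$\lambda\ge\sum_{k<K}\frac{h_k}{4h_K}>0 .\tag{4}$$

Set $\kappa_K=4\lambda h_K$ and, for $k<K$,

$$\kappa_k=\min_{m_0,m_1\in[0,1]}\Big[h_k\{\lambda(2-m_0-m_1)^2-C(m_1-m_0)^2\}+\kappa_{k+1}(m_0^2+m_1^2)\Big].\tag{5}$$

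**Lemma 1** *We have $0=\kappa_1<\kappa_2<\dots<\kappa_K$, and the equation $\kappa_1=0$ characterizes $\lambda$. Moreover $\kappa_k=h_k\psi(\kappa_{k+1}/h_k)$, where*

$$\psi(z)=\begin{cases}z-1,&0<z\le2\lambda+1,\\ 4\lambda-4\lambda^2/(z-1),&2\lambda+1\le z\le2\lambda+2,\\ 4\lambda z/(z+2\lambda),&z\ge2\lambda+2.\end{cases}$$

**Proof:** Unrolling (5) shows that $\kappa_1$ is the minimum over $m$ of $(1+\lambda)$ times the denominator in (3) minus the numerator. This vanishes exactly when $1+\lambda$ is the maximal ratio. Taking $(m_0,m_1)=(1,0)$ in (5) gives $\kappa_k\le\kappa_{k+1}-h_k$.

Now let $z=\kappa_{k+1}/h_k$, $\sigma=m_0+m_1$ and $\Delta=m_1-m_0$. The objective in (5), divided by $h_k$, is

$$\lambda(2-\sigma)^2+z\sigma^2/2+(z/2-C)\Delta^2,\qquad|\Delta|\le\min(\sigma,2-\sigma).$$

If $z\ge2C$, then $\Delta=0$ is optimal, and minimizing over $\sigma$ gives the third formula.

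Otherwise $|\Delta|$ should be maximal. For $\sigma\ge1$ the objective is then $-(2-\sigma)^2+z\{\sigma^2+(2-\sigma)^2\}/2$, which is increasing. For $\sigma\le1$ it is $4\lambda(1-\sigma)+(z-1)\sigma^2$. This is minimized at $\sigma=1$ if $z\le2\lambda+1$, and at $\sigma=2\lambda/(z-1)$ otherwise. □

**Theorem 1**

*(a) For $K=2$, we have $C=1+h_1/(4h_2)$.*

*(b) For $h_k=2^{1-k}$, we have $C=2^{K-2}+1/2$.*

*(c) For $h\equiv1$, the values at $K=2,3,4,5$ are $5/4$, $3/2$, $(9+\sqrt3)/6$ and $17/8$. For all $K\ge2$,*

$$\big|\,2C+\lfloor\log_2C\rfloor-K\,\big|<1 .$$

*In particular, $C=(K-\log_2K)/2+O(1)$.*

**Proof:** The only zero of $\psi$ is $z=1$, which gives (a).

In (b), we have $\kappa_{k+1}\le\kappa_K\le2\lambda h_k$ for all $k<K$. Only the first branch of $\psi$ is used, so (4) is an equality.

The four values in (c) are verified by substitution in Lemma 1. For general $K$, put $z_i=2\lambda+2\lambda/(2^{i+1}-1)$, so that $z_0=\kappa_K$. We have $z_i\ge2\lambda+2$ exactly when $2^{i+1}\le C$, and in that case $\psi(z_i)=z_{i+1}$. For $i=\lfloor\log_2C\rfloor$ it follows that

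$$\kappa_{K-i}=z_i\in(2\lambda,2\lambda+2).$$

Here $K-i\ge2$, since every $z_i$ is positive and $\kappa_1=0$. The function $\psi$ is increasing, with $\psi(2\lambda)=2\lambda-1$ and $\psi(2\lambda+2)<2\lambda+1$. Hence $|\kappa_{K-i-1}-2\lambda|<1$. Each remaining step subtracts one, so $\kappa_{K-i-1}=K-i-2$. This is the stated inequality. □

## 4 A lower bound for all estimators

Call a trial *simple* if the treatments are assigned by fair coins, the only covariate is $W=L_1=V_1$, uniform on $(0,1)$, and $Y$ is binary with a conditional mean that is infinitely differentiable in $W$. The blip functions in the construction below are infinitely differentiable as well.

**Theorem 2** *Fix $K\ge2$ and the stage weights.*

*(a) There is $c>0$ with the following property. For every $n$, every $\delta>0$ and every estimator, some simple trial and some library of size $2^{K-1}$ satisfy*

$$\mathcal E\ge c,\qquad E\|\hat b-b\|^2\ge(1-\delta)\,C\,\mathcal E .$$

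*(b) For every sequence of estimators $\hat b_n$, there are a single simple trial and nonrandom libraries of size $2^{K-1}$, the $n$-th of which is supplied to $\hat b_n$, whose oracle errors satisfy*

$$\mathcal E_n\to0,\qquad n\mathcal E_n\to\infty,\qquad\limsup_{n\to\infty}\frac{E\|\hat b_n-b\|^2}{\mathcal E_n}\ge C .$$

In part (b) the oracle converges more slowly than the parametric rate. This is the situation in which cross-validation is asymptotically equivalent to the oracle when $K=1$.

**Proof:** Truncating an estimator to $[-1,1]$ cannot increase its loss, so we assume this has been done. In a simple trial, $\mu_k$ is counting measure on treatment histories times Lebesgue measure. The blip functions at a value of $W$ depend only on the regression function at that value. Write $\|\cdot\|_I$ for the norm restricted to $W\in I$.

*Step 1: a prior on one interval.* Let $I$ be an interval of length $\ell$. Outside $I$, fix any regression function, and let all candidates equal the true blip functions there.

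Divide $I$ into $N$ equal cells. Fix a nonzero smooth function from $[0,1]$ to $[0,1]$ that vanishes near the endpoints, and let $\varphi$ consist of a rescaled copy of it in each cell. Take $0<\epsilon\le1/(2K)$ and put $\nu=\epsilon^2\int_I\varphi^2$, a fixed multiple of $\epsilon^2\ell$.

Let $m$ attain the maximum in (3). Draw $\omega$ uniformly from $\{0,1\}^{K-1}$. Obtain $m^\omega$ by exchanging $m_{k,0}$ and $m_{k,1}$ whenever $\omega_k=1$. This preserves $X_k$ and $S_k$. It changes $\Delta_k$ to $\Delta_k^\omega=(-1)^{\omega_k}\Delta_k$ for $k<K$, while $\Delta_K^\omega=0$. Put

$$G_k^\omega(\bar a_{k-1})=\prod_{i<k}m^\omega_{i,a_i},\qquad\text{so that}\qquad\sum_{\bar a_{k-1}}(G_k^\omega)^2=S_k,\quad G^\omega_{K+1}=0 .$$

Given $\omega$, draw independent variables $\xi_{k,J}\in\{-X_k,X_k\}$ with means $\Delta_k^\omega$, one for each stage $k$ and cell $J$. For $W\in J$, set $E(Y\mid W,\bar A_K=\bar a_K)=1/2+q$, where

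$$q=\epsilon\varphi(W)\sum_{k=1}^K(a_k-\tfrac12)\,G_k^\omega\,(\xi_{k,J}-\Delta_k^\omega).\tag{6}$$

Since $X_k+|\Delta_k|\le2$, we have $|q|\le K\epsilon\le1/2$.

We claim that $U_k$ equals $1/2$, plus the first $k-1$ terms of (6), plus $\epsilon\varphi G_k^\omega$. For $k=K+1$ this holds with $Y$ replaced by its conditional mean. If it holds at $k+1$, then

$$b_k=\epsilon\varphi G_k^\omega(\xi_{k,J}-\Delta_k^\omega)+\epsilon\varphi G_k^\omega\Delta_k^\omega=\epsilon\varphi G_k^\omega\xi_{k,J}.\tag{7}$$

Now $U_k$ is the average over the two arms plus $|b_k|/2$. The claim at $k$ follows from $(m_{k,0}+m_{k,1})/2+X_k/2=1$.

On $I$, the library consists of the sequences $f^\omega_k=\epsilon\varphi G_k^\omega\Delta_k^\omega$, one for each $\omega$. Let $\Pi$ denote the prior. By (7):

- We have $E_\Pi b=0$ on $I$, because $G_k^\omega$ does not depend on $\omega_k$.
- The norm $\|b\|_J^2=(\nu/N)\sum_kh_kS_kX_k^2$ is not random.
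- We have $E_\Pi\mathcal E\le E_\Pi\|b-f^\omega\|_I^2=\nu\sum_kh_kS_k(X_k^2-\Delta_k^2)=\|b\|_I^2/C$.

At the first $k$ with $m_{k,0}=m_{k,1}=0$, every candidate vanishes on $I$. Thus $4h_kS_k\nu\le\mathcal E\le4\|b\|_I^2$. In particular $\mathcal E\asymp\nu$ for every realization, with constants depending only on $K$ and $h$.

*Step 2: the data say little about any one cell.* Let $P_*$ be the distribution with $q=0$ on $I$. Fix a cell $J$ and condition on $(\omega,\xi_{1,J},\dots,\xi_{K,J})$, which determines $b$ on $J$.

The likelihood ratio of one observation with respect to $P_*$ is $1+2q(2Y-1)$, where $q=0$ outside $I$. Let $q$ and $q'$ be conditionally independent draws. The chi-square divergence of the conditional law of the sample from $P_*^n$ satisfies

$$1+\chi^2=E(1+4P_*qq')^n\le E\exp(4nP_*qq').$$

Put $t=4nK^2\epsilon^2\ell$. The exponent is a sum of $N$ independent cell contributions, each bounded by $t/N$ in absolute value. All except the one from $J$ have mean zero. Hoeffding's lemma gives

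$$1+\chi^2\le\exp\{t/N+t^2/(2N)\}.$$

The total variation distance is therefore at most a number $\tau=\tau(t,N)$ that tends to zero as $N\to\infty$ with $t$ fixed.

*Step 3: the Bayes risk.* Project the restriction of $\hat b$ to $J$ onto the ball of radius $\|b\|_J$ around zero. This does not increase the loss on $J$, and it bounds that loss by $4\|b\|_J^2$. If the sample came from $P_*^n$, independently of $b$, the expected loss would be at least $\|b\|_J^2$, since $E_\Pi b=0$. By Step 2, the actual expected loss is at least $(1-4\tau)\|b\|_J^2$.

Summing over cells gives $E_\Pi E\|\hat b-b\|_I^2\ge(1-4\tau)CE_\Pi\mathcal E$. Hence some realization satisfies

$$E\|\hat b-b\|_I^2\ge(1-4\tau)\,C\,\mathcal E .\tag{8}$$

Taking $I=(0,1)$, $\epsilon=1/(2K)$ and $N$ large proves (a).

*Step 4: a single distribution.* We apply the construction successively on $I_i=(2^{-i},2^{1-i})$, $i\ge1$. Choose $N_i$ with $4\tau(i,N_i)\le1/i$. Define $\epsilon_i$ by $4n_iK^2\epsilon_i^22^{-i}=i$, and choose $n_i>n_{i-1}$ so large that:

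- $\epsilon_i\le1/(2K)$;
- all derivatives of order at most $i$ of every realization of (6) are bounded by $2^{-i}$;
- $n_r\epsilon_i\le2^{-i}\nu_r$ for all $r<i$.

Outside $I_i$, use the regression function $1/2+q_1+\dots+q_{i-1}$. Let $q_i$ be a realization satisfying (8) for $\hat b_{n_i}$, and call the resulting distribution $P^{(i)}$.

The function $1/2+\sum_iq_i$ is infinitely differentiable, so it defines a simple trial $P_0$. Samples of size $n_i$ from $P_0$ and $P^{(i)}$ are at total variation distance at most

$$n_iK\sum_{l>i}\epsilon_l\le K2^{-i}\nu_i .$$

The loss is bounded, and the blip functions of the two distributions agree on $I_1\cup\dots\cup I_i$. Passing from $P^{(i)}$ to $P_0$ therefore changes the left side of (8) by $o(\nu_i)$. It changes the oracle error of the $i$-th library by $O(\sum_{l>i}\epsilon_l^2)=o(\nu_i)$. So the ratio in (b) is at least $C-o(1)$ along $n_i$.

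Use the $i$-th library for $n_i\le n<n_{i+1}$. Then $\mathcal E_n\asymp\nu_i\to0$ and $n\nu_i\ge n_i\nu_i\asymp i$. □

## 5 A forward super-learner that attains the constant

The data give unbiased information about $b^\pi$ for any given rule $\pi$. The difference $b-b^\pi$ depends on the unknown gain from improving $\pi$ at later stages. We attach a price to this gain and pass the price forward along each subject's history, in such a way that the unknown gains cancel in the sum over stages.

### 5.1 Construction

Put $1/\kappa_{K+1}=0$. For $p\ge0$ and $s,y\in\mathbb R$, define

$$F_k(p,s,y)=\frac{(|s-y|+p/2)^2}{\lambda h_k}+\frac{(p/2+y)_+^2+(p/2-y)_+^2}{\kappa_{k+1}} .$$

As a function of $y$, the first term is strictly convex with minimum at $s$, and the second is convex and even. There is therefore a unique minimizer $y_k(p,s)$. It lies between $0$ and $s$ and is continuous in $(p,s)$. The next lemma is the dual form of (5).

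**Lemma 2** *For $2\le k\le K$,*

$$F_k(p,s,y_k(p,s))\le\frac{p^2}{\kappa_k}+\frac{s^2}{Ch_k}.$$

*For $k=1$ and $p=0$, the same bound holds with the first term omitted.*

**Proof:** For $k=K$, take $y=s$. For $k<K$, let $y$ be the minimizer and put

$$X=\frac{|s-y|+p/2}{\lambda h_k},\qquad r_a=\frac{(p/2+(2a-1)y)_+}{\kappa_{k+1}},\qquad\Delta=r_1-r_0,\qquad G=\frac{X+r_0+r_1}2 .$$

The first order condition says that $\Delta$ equals $X$ times a subgradient of the absolute value at $s-y$. Thus $|\Delta|\le X$ and $\Delta(s-y)=X|s-y|$. It follows that

$$\begin{aligned}
F_k&=2X(|s-y|+p/2)-\lambda h_kX^2+\sum_a\big[2r_a\{p/2+(2a-1)y\}-\kappa_{k+1}r_a^2\big]\\
&=2pG+2\Delta s-\lambda h_kX^2-\kappa_{k+1}(r_0^2+r_1^2)\\
&\le2pG-\big[h_k(\lambda X^2-C\Delta^2)+\kappa_{k+1}(r_0^2+r_1^2)\big]+\frac{s^2}{Ch_k}.
\end{aligned}$$

Since $|\Delta|\le X$, we have $0\le r_a\le G$. By (5) with $m_a=r_a/G$, the last bracket is at least $\kappa_kG^2$; this is trivial if $G=0$. Finally, $2pG-\kappa_kG^2\le p^2/\kappa_k$ for $k\ge2$, and this expression is zero for $k=1$ and $p=0$. □

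Fix $\delta\in(0,1]$ and set

$$\gamma=\delta/5,\qquad\theta=1-\gamma,\qquad B=1+2/\lambda,\qquad\Lambda=B^2C^2K\Gamma,\qquad\eta=\frac{\gamma}{3328\Lambda}.$$

For a probability vector $\alpha$, let $f^\alpha=\sum_j\alpha_jf^j$. For $k=1,\dots,K$ we construct an auxiliary blip function $\beta_k$, a rule $\pi_k$, and prices $p_k^j\ge0$, all functions of $H_k$. Start with $p_1^j=0$.

Given the prices at stage $k$, consider pairs $(\beta_k,\pi_k)\in[-B,B]\times[0,1]$ with $\pi_k\beta_k=(\beta_k)_+$. These pairs form a polygonal path from $(-B,0)$ to $(B,1)$. For each pair define

$$u_k^j=f_k^j-\beta_k,\qquad v_k=\beta_k-f_k^\alpha,\qquad s_k^j=h_k(Cu_k^j+\theta v_k),$$

$$y_k^j=y_k(p_k^j,s_k^j),\qquad w_k^j=2y_k^j+(1-2\pi_k)p_k^j .$$

Choose the first pair on the path for which

$$\sum_j\alpha_jw_k^j=0,\tag{9}$$

and pass on the prices

$$p_{k+1}^j=\big(p_k^j/2+(2A_k-1)y_k^j\big)_+ .\tag{10}$$

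A solution of (9) exists. At $(B,1)$ we have $s_k^j\le h_k(C+1-\lambda B)=0$, so every $w_k^j\le0$. At $(-B,0)$ the signs are reversed, and the intermediate value theorem applies. The first zero is a Borel function of the inputs.

Write $\pi_i[a]=a\pi_i+(1-a)(1-\pi_i)$ and define

$$Z_k=\frac{(2A_k-1)\,Y\prod_{i>k}\pi_i[A_i]}{g_{1:K}}-\frac{\beta_k}{g_{1:k-1}},$$

$$D_\alpha^j(O)=\sum_{k=1}^K\Big\{w_k^jZ_k+\frac{2\theta h_kv_k(f_k^j-f_k^\alpha)}{g_{1:k-1}}\Big\}.$$

By (9), we have $\sum_j\alpha_jD^j_\alpha(O)=0$ for every $O$.

Start with uniform weights $\alpha(1)$ and go once through the sample:

$$\alpha_j(i+1)=\alpha_j(i)\{1+\eta D^j_{\alpha(i)}(O_i)\},\qquad\hat b=\frac1n\sum_{i=1}^nf^{\alpha(i)}.\tag{11}$$

We show below that $|\eta D^j_\alpha|\le1/2$, so each $\alpha(i)$ is a probability vector. We call $\hat b$ the *forward super-learner*. It is a convex combination of the candidates, with the same weights at all stages. Computing it requires solving $K$ scalar equations (9) per subject.

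### 5.2 Oracle inequality

**Theorem 3** *For every distribution and library as in Section 2, the estimator (11) satisfies*

$$E\|\hat b-b\|^2\le(1+\delta)\,C\,\mathcal E+\frac{28000\,\Lambda\log M}{\delta n}.$$

*For each $z>0$, with probability at least $1-e^{-z}$, the loss $\|\hat b-b\|^2$ satisfies the same bound with $\log M+z$ in place of $\log M$.*

Theorems 2 and 3 together identify $C$ as the optimal constant. The proof rests on the following lemma.

**Lemma 3** *For every $\alpha$ and $j$, we have $|D_\alpha^j|\le40\Lambda$ and*

$$ED_\alpha^j\ge\theta\|f^\alpha-b\|^2+\gamma\|\beta-b\|^2-C\|f^j-b\|^2,\tag{12}$$

$$E(D_\alpha^j)^2\le1664\Lambda\big(\|f^\alpha-b\|^2+\|\beta-b\|^2+\|f^j-b\|^2\big).\tag{13}$$

**Proof:** We drop the index $j$, and also $k$ where possible. Put

$$x=b_k-\beta_k,\qquad\rho=b_k^\pi-\beta_k,\qquad R_k=U_k-U_k^\pi\ge0,\qquad R^{(a)}=T_k^aR_{k+1}\ge0 .$$

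Let $p^{(a)}$ be the value of (10) at $A_k=a$. Inverse probability weighting gives $E(w_kZ_k)=\mu_k(w\rho)$. Since $u+v=f_k^j-f_k^\alpha$, we obtain

$$ED_\alpha^j=\sum_k\mu_k\{w\rho+2\theta h_kv(u+v)\}.\tag{14}$$

*The mean.* By (2), we have $\rho=x-R^{(1)}+R^{(0)}$. Using $\pi\beta=\beta_+$,

$$R_k=R^{(0)}+(b_k)_+-\beta_+-\pi\rho\le R^{(0)}+x_+-\pi\rho .$$

Equivalently, $(1-2\pi)\rho\ge2R_k-R^{(0)}-R^{(1)}-|x|$. Multiply this by $p$ and add $2y\rho$. Since $R^{(a)}\ge0$,

$$\begin{aligned}w\rho&\ge2yx-p|x|+2pR_k-2(p/2+y)R^{(1)}-2(p/2-y)R^{(0)}\\&\ge2yx-p|x|+2pR_k-2\sum_ap^{(a)}R^{(a)}.\end{aligned}\tag{15}$$

The right side of (12) equals $\sum_k\mu_k\mathcal L_k$, where

$$\mathcal L_k=h_k\{\theta(x+v)^2+\gamma x^2-C(x-u)^2\}=-\lambda h_kx^2+2sx+h_k(\theta v^2-Cu^2).$$

Maximizing over $x$ and then applying Lemma 2 gives

$$-\lambda h_kx^2+2(s-y)x+p|x|\le\frac{(|s-y|+p/2)^2}{\lambda h_k}\le\frac{p^2}{\kappa_k}-\sum_a\frac{(p^{(a)})^2}{\kappa_{k+1}}+\frac{s^2}{Ch_k},\tag{16}$$

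where $p^2/\kappa_k$ is read as zero for $k=1$. Also, because $\theta\le C$,

$$\frac{s^2}{Ch_k}+h_k(\theta v^2-Cu^2)=h_k\Big(2\theta uv+\theta v^2+\frac{\theta^2v^2}C\Big)\le2\theta h_kv(u+v).\tag{17}$$

Define $\Phi_k=p_k^2/\kappa_k-2p_kR_k$, so that $\Phi_1=\Phi_{K+1}=0$. The price $p_{k+1}$ is a function of $(H_k,A_k)$, so (15)–(17) yield

$$\mathcal L_k-w\rho-2\theta h_kv(u+v)\le\Phi_k-T_k^0\Phi_{k+1}-T_k^1\Phi_{k+1}.$$

Apply $\mu_k$ and sum over $k$. By (1) the right side telescopes to zero. Together with (14), this proves (12).

*The range.* We have $|u|,|v|\le2B$, and hence $|y|\le|s|\le4BC$. By (10), $p\le8BC$, and so $|w|\le16BC$. Moreover $|Z_k|\le2B\Gamma$, and the second term in each summand of $D_\alpha^j$ is at most $8B\Gamma$ in absolute value. Thus $|D_\alpha^j|\le40\Lambda$.

*The second moment.* By (1) and (10),

$$\mu_{k+1}p_{k+1}^2\le\tfrac12\mu_kp_k^2+2\mu_ky_k^2 .$$

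Since $p_1=0$, summing gives $\sum_{k\le K}\mu_kp_k^2\le4\sum_k\mu_ky_k^2$. Using $w^2\le8y^2+2p^2$ and $|y|\le|s|$, we get

$$\sum_k\mu_kw_k^2\le16\sum_k\mu_ky_k^2\le32C^2(\|u\|^2+\|v\|^2).$$

Bounding one inverse probability factor by $\Gamma$ gives

$$E(w_kZ_k)^2\le(4+2B^2)\Gamma\mu_kw_k^2\le6B^2\Gamma\mu_kw_k^2 .$$

In the same way, the second term of the $k$-th summand has second moment at most $16\Gamma h_k\mu_kv_k^2$. The Cauchy–Schwarz inequality over the $2K$ terms now gives $E(D^j_\alpha)^2\le416\Lambda(\|u\|^2+\|v\|^2)$. Finally, $\|u\|^2+\|v\|^2$ is at most four times the sum in parentheses in (13). □

**Proof of Theorem 3:** Let $j$ attain $\mathcal E$. Lemma 3 gives $|\eta D^j_\alpha|\le1/2$ and

$$ED_\alpha^j-2\eta E(D_\alpha^j)^2\ge e(\alpha),\qquad e(\alpha)=(1-2\gamma)\|f^\alpha-b\|^2-(C+\gamma)\mathcal E .$$

For $|t|\le1/2$ we have $(1+t)^{-1}\le1-t+2t^2$. Therefore $E(1+\eta D_\alpha^j)^{-1}\le\exp\{-\eta e(\alpha)\}$. Since $\alpha(i)$ depends only on $O_1,\dots,O_{i-1}$, successive conditioning shows that

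$$E\prod_{i=1}^n\frac{\exp\{\eta e(\alpha(i))\}}{1+\eta D^j_{\alpha(i)}(O_i)}\le1 .$$

By (11), the product of the denominators is $M\alpha_j(n+1)\le M$. Convexity of the squared norm then gives

$$E\exp\big[n\eta\{(1-2\gamma)\|\hat b-b\|^2-(C+\gamma)\mathcal E\}\big]\le M .$$

For $\gamma=\delta/5\le1/5$,

$$\frac{C+\gamma}{1-2\gamma}\le(1+\delta)C,\qquad\frac1{(1-2\gamma)\eta}\le\frac{28000\Lambda}\delta .$$

Jensen's and Markov's inequalities give the two statements. □

### 5.3 Cross-validation and the remainder

If the candidates are fitted on a training sample, one applies (11) to the validation sample. By convexity, the average of the resulting estimators over splits satisfies the average of the bounds in expectation. To compete with the best candidate chosen separately at each stage, one uses the product library, which replaces $\log M$ by $K\log M$.

With equal weights and fair coins, we have $B\le9$ and $C\le K$, so $\Lambda\le81K^32^K$. The factor $2^K\log M/n$ is necessary, by the usual argument for aggregation (Tsybakov, 2003).

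To see this, let $M\ge3$, let $\sigma_j(W)$ be the $j$-th binary digit of a uniform covariate, and give a binary outcome the mean $1/2-\epsilon\sigma_j(W)\prod_ka_k$. Use the $M$ resulting blip sequences as the library, so that $\mathcal E=0$. These sequences are at squared distance $\epsilon^2/2$ from each other. Each sample distribution is within Kullback–Leibler divergence $4n2^{-K}\epsilon^2$ of the one with $\epsilon=0$. Fano's inequality with $\epsilon^2=\min\{1/4,\,2^K\log M/(16n)\}$ gives a risk of at least a constant times $\epsilon^2$.

## 6 The constant of sequential super-learning

For $k=K,\dots,1$, sequential super-learning takes the later rules $d_i=I(\hat b_i>0)$, $i>k$, as given. It then chooses $\hat b_k$ to minimize the validation sample mean of

$$\frac{I(A_i=d_i(H_i)\text{ for all }i>k)}{g_{1:K}/g_k}\Big(\frac{(2A_k-1)Y}{g_k}-f_k(H_k)\Big)^2 .\tag{18}$$

This is the weighted loss of van der Laan (2013, Section 9.2 and Appendix G). Its expectation is $\mu_k(f_k-b_k^d)^2$ plus a term that does not depend on $f_k$. The *discrete* version minimizes over $f_k^1,\dots,f_k^M$, and the *convex* version minimizes over their convex hull. Define

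$$C_{\rm disc}=\sum_{k=1}^K\frac{h_k}{h_K}4^{K-k},\qquad C_{\rm conv}=1+\frac12\sum_{k<K}\frac{h_k}{h_K}\Big(\frac43\Big)^{K-k}.$$

With equal weights these are $(4^K-1)/3$ and $2(4/3)^{K-1}-1$.

**Theorem 4** *For every $c<C_{\rm disc}$, there are a fixed trial with fair coins and finitely many covariate values, and a fixed library of two candidates with $\mathcal E>0$, such that the discrete sequential super-learner satisfies*

$$P(\|\hat b-b\|^2\ge c\,\mathcal E)\to1 .$$

*The same holds for the convex version and every $c<C_{\rm conv}$.*

**Proof:** The baseline covariate, available to all rules, consists of independent copies $W_1,\dots,W_{K-1}$ of a variable $W$ taking finitely many values in $(0,2]\setminus\{1\}$. Put

$$r_K=\epsilon=2^{-K},\qquad r_k=\max(W_k,1)\,r_{k+1}\quad(k<K).$$

All blip functions and candidates below are zero once a treatment has been given. On the untreated history $\bar a_{k-1}=0$, set

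$$b_k=-W_kr_{k+1}\quad(k<K),\qquad b_K=-\epsilon .$$

Let $Y$ be binary with mean $1+\sum_ka_kb_k\in[1/2,1]$. Never treating is optimal, so the $b_k$ are indeed the optimal blip functions.

For a small $\sigma>0$, define on the untreated history

$$f_k^1=b_k,\qquad f_k^2=\sigma\,\mathrm{sign}(W_k-1)\quad(k<K),\qquad f_K^1=f_K^2=\sigma .$$

Then $\mathcal E=h_K(\epsilon+\sigma)^2$.

Let $d$ be the rule given by the signs of $f^2$. By backward induction, following $d$ from the untreated history at stage $k$ loses $r_k$ relative to never treating. Hence $b_k^d=(1-W_k)r_{k+1}$ on that history, for $k<K$.

At stage $K$ the super-learner must return $f_K^2$. Suppose that it has returned $f^2$ at all stages after $k$. At $\sigma=0$, the expectation of (18) at $f_k=tf_k^1+(1-t)f_k^2$ is, up to an additive constant,

$$Er_{k+1}^2\cdot E\{(1-t)W-1\}^2 .\tag{19}$$

For the discrete version, take $W$ to be a constant in $(1,2)$. Then (19) is strictly smaller at $t=0$ than at $t=1$.

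For the convex version, take $W\in\{1/2,2\}$ with $P(W=2)<1/9$. Then $E\{W(1-W)\}>0$, so (19) has a strictly positive derivative at $t=0$.

These strict inequalities persist for small $\sigma>0$. The empirical criterion is a convex quadratic in $t$ whose coefficients converge by the law of large numbers. So $t=0$ is chosen with probability tending to one. By induction, $P(\hat b=f^2)\to1$.

As $\sigma\to0$,

$$\frac{\|f^2-b\|^2}{\mathcal E}\to1+EW^2\sum_{k<K}\frac{h_k}{h_K}\big\{E\max(W,1)^2\big\}^{K-1-k}.$$

In the discrete case, let $W\uparrow2$. In the convex case, let $P(W=2)\uparrow1/9$, so that $EW^2\to2/3$ and $E\max(W,1)^2\to4/3$. The limits are $C_{\rm disc}$ and $C_{\rm conv}$. □

These errors affect the mean outcome too. The rule given by $f^1$ loses $\epsilon$ relative to the optimal rule. The selected rule loses $Er_1$, which approaches $2^{K-1}\epsilon$ in the discrete example and $(10/9)^{K-1}\epsilon$ in the convex example.

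For comparison, the rule $d$ given by the signs of any $\hat b$ loses at most $\sum_kE_d|\hat b_k-b_k|$. With equal weights this is at most $\sqrt K\|\hat b-b\|$, since the distribution of $H_k$ under $d$ is bounded by $\mu_k$. By Theorems 1 and 3, the rule of the forward super-learner therefore loses $O(K\epsilon)$ in both examples as $n\to\infty$, provided $\sigma\le\epsilon$.

## 7 Concluding remarks

We have determined how closely an estimator of the optimal blip functions can be guaranteed to match the best member of an arbitrary finite library in a sequentially randomized trial. The stagewise oracle inequalities of van der Laan (2013), which treat the later rules as given, are not contradicted. For the optimal blip functions, however, constant one is unattainable from two stages on. With equal weights, the best constant grows like $K/2$, whereas stagewise optimal choices made backwards in time can produce exponential growth.

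These are worst-case statements. The lower bound uses $2^{K-1}$ candidates, and smaller libraries may allow a smaller constant. Theorem 4 gives lower bounds for the two sequential procedures, and we do not claim that they are exact. It does not cover the selector of van der Laan (2013) that cross-validates the mean outcome. The numerical constants in Section 5 were not optimized, and the step size $\eta$ is likely too small for practical use.

Theorem 2 applies to any larger model that contains the simple trials, including models with censoring or an unknown treatment mechanism. Extending Theorem 3 to such models would require a doubly robust version of $Z_k$ and control of its bias, which we leave open.
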